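\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Accelerated Extragradient Methods with Generalized Bregman Distances for Saddle Point Problems: Rates between $1/k$ and $1/k^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bregman extragradient method solves smooth convex-concave saddle point problems at the rate $\cO(1/k)$. We add a memory to this method and obtain the rate $\cO(k^{-2+2\theta/\pi})$. Here $\theta\in[0,\pi/2]$ is the angle of the underlying monotone operator, that is, the half-opening of the smallest sector containing the numerical ranges of its Jacobians. The bound is global, carries an absolute constant, and holds for nonlinear operators and for every strongly convex, possibly nonsmooth, distance generating function. For the duality gap, the angle need not be known. The result gives the rate of [Zhang (2021), arXiv:2101.09916] at $\theta=\pi/2$, a better exponent at every other angle, and Nesterov's rate at $\theta=0$. For each $\theta$, the exponent is optimal among deterministic methods for monotone operators, and among linear span methods for saddle point problems. In particular, the optimal rate for Lipschitz $n$-cyclically monotone operators is $k^{-2+2/n}$.
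\end{abstract}

\section{Introduction}
Korpelevich's extragradient method \cite{Kor} is the prototype of first-order methods for monotone equations and convex-concave saddle point problems. Nemirovski \cite{Nem04} carried it to non-Euclidean geometries and proved the rate $\cO(1/k)$. Mokhtari et al. \cite{MOP} obtained this rate for the function value in unconstrained problems. Using the relative Lipschitzness of \cite{CST}, Zhang \cite{Zhang} extended their theorem to Bregman distances generated by an arbitrary $\mu$-strongly convex function $\omega$. His main result \cite[Propositions 5.1 and 5.2]{Zhang} states that, if $F=[\nabla_xf;-\nabla_yf]$ is $L$-Lipschitz and $(\bar x,\bar y)$ is a saddle point, then with a suitable constant step size the averaged iterates satisfy
\begin{equation}\label{old}
|f(\hat x,\hat y)-f(\bar x,\bar y)|\le \cO(1)\,\frac{L}{\mu k}\,\max_{z\in\cD}D_\omega^{u_0^*}(z,u_0),
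\end{equation}
where $\cD$ is a ball containing the iterates and the saddle point.

On bilinear problems the order $1/k$ cannot be improved \cite{Nem92,OX}, so later work has looked for the features of a problem that permit faster convergence. Wang and Li \cite{WL} distinguish the Lipschitz constants of the different blocks, and their bound for strongly convex-concave problems was recently shown to be tight up to logarithms \cite{NC}. Without strong convexity, their rate is still of order $1/k$ as soon as the two variables are coupled. Lee et al. \cite{LRY} accelerate when $F$ comes with a decomposition into a gradient and a monotone remainder, each with its own oracle. Loginov et al. \cite{Log} reach $1/k^2$ up to logarithms when the domain, such as an $\ell_1$-ball, is small relative to the norm in which $F$ is Lipschitz.

A different feature is how far $F$ is from being a gradient. Its classical measures are angle-boundedness \cite{BB} and cyclic monotonicity of finite order \cite{Asp}. For linear operators, polynomial approximation turns such spectral information into faster methods \cite{Nev}, and Azizian et al. \cite{Azi} developed this idea for games. Spectral arguments apply to nonlinear problems only near a solution. To our knowledge, no global rate with an exponent larger than one was known for nonlinear operators of any given positive angle, or for $n$-cyclically monotone operators of any finite order $n$.

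In this paper, we attach an angle $\theta\in[0,\pi/2]$ to every Lipschitz monotone operator. Under the hypotheses of \eqref{old}, we construct a Bregman extragradient method with memory for which
\begin{equation}\label{new}
|f(\hat x,\hat y)-f(\bar x,\bar y)|\le \cO(1)\,\frac{L}{\mu k^{2-2\theta/\pi}}\,\max_{z\in\cD}D_\omega^{u_0^*}(z,u_0).
\end{equation}
A variant that is not told $\theta$ attains the same rate for the duality gap, and lower bounds show that the exponent is sharp. The main new ingredient is an inequality that replaces cyclic monotonicity: an operator of angle $\theta$ is monotone on average along a random walk with skewed Cauchy steps. This walk stays positive for $k$ steps with probability $\cO(k^{-1+\theta/\pi})$, and the rate in \eqref{new} is the square of that quantity.

Several ideas are borrowed. The analysis of a single step is that of \cite{Nem04,CST,Zhang}. Acceleration by feeding averaged points to a no-regret method appears in \cite{WA}. Factoring a noncausal inequality into triangular parts is the multiplier technique of Zames and Falb \cite{ZF}; see \cite{LRP} for such multipliers in optimization. The random walk estimates rest on identities of Spitzer \cite{Spi} and Kac \cite{Kac}.

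Section \ref{se2} collects the tools and defines the angle. Section \ref{se3} describes the methods, and Section \ref{se4} gives their properties for general monotone operators. Section \ref{se5} contains the upper and lower complexity bounds, and Section \ref{se6} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{se2}

\subsection{Notation}
We work in $\RR^d$ with the standard inner product $\langle\cdot,\cdot\rangle$, an arbitrary norm $\|\cdot\|$, and its dual norm $\|\cdot\|_*$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, and $\ii$ is the imaginary unit. The letters $c_0,C,C_0,C_1,\dots$ denote positive absolute constants. To an angle $\theta\in[0,\pi/2]$ we always associate
$$\rho:=1-\theta/\pi\in[1/2,1].$$

\subsection{Bregman distance tools}
\begin{definition}
Let $\omega:\RR^d\to\RR$ be $\mu$-strongly convex with respect to $\|\cdot\|$. For $v^*\in\partial\omega(v)$, the generalized Bregman distance is
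$$D_\omega^{v^*}(u,v):=\omega(u)-\omega(v)-\langle v^*,u-v\rangle .$$
\end{definition}
We need the following standard facts; see, e.g., \cite[Section 2]{Zhang}.
\begin{lemma}\label{lemB}
The conjugate $\omega^*$ is differentiable, and $v=\nabla\omega^*(v^*)$ if and only if $v^*\in\partial\omega(v)$. For $v^*\in\partial\omega(v)$ and $w^*\in\partial\omega(w)$, we have $D_\omega^{v^*}(u,v)\ge\frac\mu2\|u-v\|^2$ and
\begin{equation}\label{three}
\langle v^*-w^*,w-u\rangle=D_\omega^{v^*}(u,v)-D_\omega^{w^*}(u,w)-D_\omega^{v^*}(w,v).
\end{equation}
\end{lemma}

\subsection{Monotone operator tools}
A Lipschitz monotone operator has a Jacobian $J$ almost everywhere, and $\langle Jv,v\rangle\ge0$ for all $v$.
\begin{definition}\label{defangle}
The angle $\theta(F)$ of a Lipschitz monotone operator $F:\RR^d\to\RR^d$ is the least $\theta\in[0,\pi/2]$ such that, at almost every point, its Jacobian $J$ satisfies
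\begin{equation}\label{sector}
\cos\theta\,\big|\langle Jv,w\rangle-\langle Jw,v\rangle\big|\le\sin\theta\,\big(\langle Jv,v\rangle+\langle Jw,w\rangle\big)\quad\textrm{for all } v,w\in\RR^d .
\end{equation}
\end{definition}
Condition \eqref{sector} says that the numerical range of $J$ lies in the sector $\{|\arg\zeta|\le\theta\}$. It holds for all $\theta\in[\theta(F),\pi/2]$. Gradients of convex functions have angle $0$, and nonzero skew-symmetric matrices have angle $\pi/2$.

Recall that $F$ is $n$-cyclically monotone if $\sum_{i=1}^n\langle F(v_i),v_i-v_{i+1}\rangle\ge0$ whenever $v_{n+1}=v_1$. The next lemma goes back to Asplund \cite{Asp}.
\begin{lemma}\label{lemcyc}
Let $n\ge3$. A Lipschitz $n$-cyclically monotone operator has angle at most $\pi/n$. The converse holds for affine operators.
\end{lemma}
\begin{proof}
Let $v_i=v\cos(2i\delta)+w\sin(2i\delta)$, where $\delta=\pi m/n$ and $m$ is an integer with $0<m<n/2$. Then
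$$\sum_{i=1}^n\langle Jv_i,v_i-v_{i+1}\rangle=n\sin\delta\,\Big[\sin\delta\,\big(\langle Jv,v\rangle+\langle Jw,w\rangle\big)-\cos\delta\,\big(\langle Jv,w\rangle-\langle Jw,v\rangle\big)\Big].$$
For the first claim, take $m=1$, use the cycle $z+tv_i$ at a point $z$ of differentiability, and let $t\to0$. For the converse, expand an arbitrary cycle into such harmonics. The cross terms vanish, and each harmonic, including $m=0$ and $m=n/2$, contributes a nonnegative amount.
\end{proof}

\subsection{Random walk tools}
Fix $\theta\in[0,\pi/2]$. Let $G$ be standard exponential, $K$ standard Cauchy, and $V$ uniform on $[0,1)$, all independent. Set
\begin{equation}\label{step}
Y:=G\,(K\sin\theta-\cos\theta),\qquad X:=\lfloor Y+V\rfloor .
\end{equation}
Thus $X$ is an unbiased rounding of $Y$: the difference $X-Y$ has mean zero, modulus at most $1$, and variance at most $1/4$. Let $S_n=X_1+\dots+X_n$ be the random walk with steps distributed as $X$, where $S_0=0$.

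\begin{lemma}\label{lemtail}
We have $\PP(X=-1)\ge c_0$, and $\PP(\max_{l\le n}|S_l|\ge t)\le7n/t$ for all $n\ge0$ and $t>0$.
\end{lemma}

\begin{lemma}\label{lemsurv}
Let $0<\varepsilon<1$, and let $T$ be independent of the walk, with $\PP(T=n)=\varepsilon(1-\varepsilon)^n$ for $n\ge0$. For $x\in\ZZ$, define
$$h(x):=\PP(x+S_n>0\textrm{ for all }0\le n\le T).$$
Then $h$ is nondecreasing, vanishes for $x\le0$, and satisfies
\begin{align}
&h(x+z)\le h(x)+h(z) &&(x\in\ZZ,\ z\ge0),\label{h1}\\
&\EE h(x+X)-h(x)\le-\varepsilon(1-h(x)) &&(x\ge1),\label{h2}\\
&h(x)\le C_1\min\{(\varepsilon x)^\rho,\sqrt{\varepsilon x}\} &&(x\ge0),\label{h3}
\end{align}
where $C_1\ge1$.
\end{lemma}

\section{Algorithmic frameworks}\label{se3}

\subsection{Bregman extragradient method with memory}
The parameters are a horizon $k$, weights $a_1,\dots,a_k>0$, and numbers $q_{il}\ge0$ for $1\le i,l\le k$, which we call flows. They define a $k\times k$ matrix $H$ by
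$$(Hv)_i:=a_iv_i+\sum_{l=1}^kq_{il}(v_i-v_l).$$
We apply Gaussian elimination to $H$, starting from the last index:
$$H^{(k)}:=H,\qquad H^{(j-1)}_{il}:=H^{(j)}_{il}-H^{(j)}_{ij}H^{(j)}_{jl}/H^{(j)}_{jj}\quad(i,l<j).$$
The matrix $H$ has nonpositive off-diagonal entries and positive row sums. An elimination step does not increase an off-diagonal entry and does not decrease a row sum, so every $H^{(j)}$ has both properties. For $i,l<j$, put
\begin{equation}\label{coef}
\alpha_j:=\sum_{m\le j}H^{(j)}_{jm},\quad\beta_j:=H^{(j)}_{jj},\quad\tau_j:=\frac{\alpha_j}{\beta_j},\quad p_{jl}:=-\frac{H^{(j)}_{jl}}{\beta_j},\quad r_{ij}:=-\frac{H^{(j)}_{ij}}{\beta_j}.
\end{equation}
Then $\tau_j>0$, $p_{jl}\ge0$, and $\tau_j+\sum_{l<j}p_{jl}=1$. Summing the rank-one terms removed by the elimination gives, for all vectors $g_i$ and $v_l$,
\begin{equation}\label{factor}
\sum_{i,l=1}^kH_{il}\langle g_i,v_l\rangle=\sum_{j=1}^k\beta_j\Big\langle g_j-\sum_{i<j}r_{ij}g_i,\ v_j-\sum_{l<j}p_{jl}v_l\Big\rangle .
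\end{equation}

Let $L>0$ be a Lipschitz constant of $F$, let $\eta:=\mu/(2L\max_j\alpha_j\tau_j)$, and let $u_0^*\in\partial\omega(u_0)$. The Bregman extragradient method with memory, abbreviated as BEGM, performs the following steps for $j=1,\dots,k$:
\begin{equation}\label{alg}
\left\{\begin{array}{lll}
F_j(\cdot)&:=&F\big(\sum_{l<j}p_{jl}z_l+\tau_j(\cdot)\big)-\sum_{i<j}r_{ij}F(z_i),\\[2pt]
\bar u_j&=&\nabla\omega^*\big(u_{j-1}^*-\eta\alpha_jF_j(u_{j-1})\big),\\[2pt]
z_j&=&\sum_{l<j}p_{jl}z_l+\tau_j\bar u_j,\\[2pt]
u_j^*&=&u_{j-1}^*-\eta\alpha_jF_j(\bar u_j),\qquad u_j=\nabla\omega^*(u_j^*).
\end{array}\right.
\end{equation}
It outputs $\hat z:=A^{-1}\sum_{i=1}^ka_iz_i$, where $A:=\sum_{i=1}^ka_i$.

Each iteration evaluates $F$ twice and $\nabla\omega^*$ twice. If all flows vanish, then $F_j=F$ and \eqref{alg} is the Bregman extragradient method of \cite{Zhang}. If $\omega=\psi+\frac12\|\cdot\|_2^2$ with $\psi$ convex, then $\nabla\omega^*$ is the proximal map of $\psi$. Hence the sparse and regularized extragradient methods of \cite{Zhang} also have versions with memory.

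\subsection{Cauchy parameters}\label{secauchy}
We now choose the weights and flows. They depend only on $k$ and on an angle $\theta$.

For $1\le s<k$, let $n_s:=\min\{s,k-s\}$. Run the walk with steps \eqref{step} on the cycle $\ZZ/3s\ZZ$, whose sites we number $-s+1,\dots,2s$. This walk is irreducible, because $\PP(X=-1)>0$. Call the sites $m\le n_s$ \emph{marked}, and give a marked site $m$ the \emph{label} $m^+$. For marked $m$ and $m'$, let $P^s(m,m')$ be the probability that the walk started at $m$ makes its next visit to a marked site at $m'$. Put
$$q^s_{bb'}:=\sum_{m^+=b,\ (m')^+=b'}P^s(m,m')\qquad(0\le b,b'\le n_s),$$
and $q^s_{bb'}:=0$ for all other pairs of integers. The \emph{Cauchy parameters} for $(k,\theta)$ are
\begin{equation}\label{cauchy}
a_i:=i^{2\rho-1},\qquad q_{il}:=\sum_{s=1}^{k-1}a_s\,q^s_{i-s,\,l-s}.
\end{equation}
They are obtained from the law of $X$ by solving finite linear systems. We denote the resulting method by BEGM$(k,\theta)$.

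\subsection{Angle-free method}
For given flows, define
\begin{equation}\label{Q}
Q(v_1,\dots,v_k):=\sum_{i,l=1}^kq_{il}\langle F(v_i),v_i-v_l\rangle .
\end{equation}
We call a run of BEGM \emph{accepted} if $Q(z_1,\dots,z_k)\ge0$. This test needs no further evaluations of $F$.

The angle-free method proceeds in stages $t=1,2,\dots$. Stage $t$ runs
$$\textrm{BEGM}\big(2^i,\ \pi(1-t/i)\big),\qquad i=t,t+1,\dots,2t,$$
each time from $(u_0,u_0^*)$, and ends at the first accepted run. When interrupted, the method returns the output of the latest accepted run.

\section{Iteration properties of the algorithmic frameworks}\label{se4}
The results of this section use one assumption.
\begin{assumption}\label{ass}
The function $\omega$ is $\mu$-strongly convex. The operator $F:\RR^d\to\RR^d$ is monotone and satisfies $\|F(u)-F(v)\|_*\le L\|u-v\|$ for all $u,v$.
\end{assumption}

The first result is valid for any weights and flows.
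\begin{proposition}\label{propreg}
Under Assumption \ref{ass}, the iterates \eqref{alg} satisfy, for every $u\in\RR^d$,
\begin{equation}\label{reg}
\sum_{i=1}^ka_i\langle F(z_i),z_i-u\rangle+Q(z_1,\dots,z_k)\le\frac1\eta\Big(D_\omega^{u_0^*}(u,u_0)-D_\omega^{u_k^*}(u,u_k)\Big).
\end{equation}
If, in addition, $Q$ is nonnegative everywhere and $F(\bar z)=0$, then $z_1,\dots,z_k$ and $\hat z$ belong to
\begin{equation}\label{ball}
\cD:=\big\{z:\ \mu\|z-\bar z\|^2\le6D_\omega^{u_0^*}(\bar z,u_0)\big\}.
\end{equation}
\end{proposition}

It remains to show that the Cauchy parameters make $Q$ nonnegative and keep $\eta$ of order $\mu/L$, although the weights grow. These two facts are the core of the paper.
\begin{proposition}\label{propQ}
Let $F$ be Lipschitz and monotone, and let $\theta\in[\theta(F),\pi/2]$. For every $n\ge1$ and every $n$-periodic sequence $(v_i)_{i\in\ZZ}$ in $\RR^d$,
\begin{equation}\label{cyc}
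\sum_{i=1}^n\big\langle F(v_i),\ v_i-\EE v_{i+X}\big\rangle\ge0 .
\end{equation}
Consequently, $Q$ is nonnegative everywhere for the Cauchy parameters for $(k,\theta)$.
\end{proposition}

\begin{proposition}\label{proppiv}
For all $k$ and all $\theta\in[0,\pi/2]$, the Cauchy parameters satisfy $\alpha_j\tau_j\le C_0$ for $j=1,\dots,k$.
\end{proposition}

Together they give the main estimate for operators.
\begin{proposition}\label{propmain}
Let Assumption \ref{ass} hold, and consider either
\begin{itemize}
\item[(i)] BEGM$(k,\theta)$ with any $\theta\in[\theta(F),\pi/2]$, which makes $N=2k$ evaluations of $F$; or
\item[(ii)] the angle-free method interrupted after $N\ge12$ evaluations of $F$, with $\theta:=\theta(F)$.
\end{itemize}
Then the run that produces the output $\hat z$ satisfies, for every $u\in\RR^d$,
\begin{equation}\label{main}
\langle F(u),\hat z-u\rangle\le\frac1A\sum_ia_i\langle F(z_i),z_i-u\rangle\le\frac{CL}{\mu N^{2-2\theta/\pi}}\,D_\omega^{u_0^*}(u,u_0).
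\end{equation}
\end{proposition}

By Lemma \ref{lemcyc}, the rate for $n$-cyclically monotone operators is $\cO(N^{-2+2/n})$. For $n=3$ this is already $\cO(N^{-4/3})$.

As another consequence, let the norm be Euclidean, let $\omega=\frac12\|\cdot\|^2$, and let $F$ be $\sigma$-strongly monotone with zero $\bar z$. At $u=\bar z$, the middle term of \eqref{main} is at least $\sigma\|\hat z-\bar z\|^2$. Restarting therefore halves the distance to $\bar z$ every $\cO\big((L/\sigma)^{\pi/(2\pi-2\theta)}\big)$ evaluations.

\section{Iteration complexity for saddle point problems}\label{se5}

\subsection{Problem formulation and preliminary results}
Consider the problem
\begin{equation}\label{sadd}
\min_{x\in\RR^{d_x}}\max_{y\in\RR^{d_y}}f(x,y),
\end{equation}
and write $z=[x;y]$ and $F(z):=[\nabla_xf(x,y);-\nabla_yf(x,y)]$. We use any norm for which $\|[x;0]\|$ and $\|[0;y]\|$ are at most $\|[x;y]\|$, for example the Euclidean norm.
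\begin{assumption}\label{ass2}
The function $f$ is differentiable, convex in $x$, and concave in $y$. The operator $F$ is $L$-Lipschitz, and \eqref{sadd} has a saddle point $\bar z=[\bar x;\bar y]$.
\end{assumption}
For the Euclidean norm, this is the setting of \cite[Assumption 5.1]{Zhang}. The operator $F$ is monotone and $F(\bar z)=0$. Convexity and concavity give $f(x_i,y)-f(x,y_i)\le\langle F(z_i),z_i-z\rangle$. By Jensen's inequality, $\hat z=[\hat x;\hat y]$ then satisfies
\begin{equation}\label{gap}
f(\hat x,y)-f(x,\hat y)\le\frac1A\sum_ia_i\langle F(z_i),z_i-z\rangle\quad\textrm{for all }z=[x;y].
\end{equation}

Here the angle compares the coupling with the curvature, direction by direction. If $f$ is twice differentiable, then $\langle Jv,w\rangle-\langle Jw,v\rangle=2(w_x^\top\nabla^2_{xy}f\,v_y-v_x^\top\nabla^2_{xy}f\,w_y)$. Hence $\theta(F)\le\arctan\kappa$ as soon as
\begin{equation}\label{coupling}
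|\xi^\top\nabla^2_{xy}f\,\zeta|\le\kappa\,(\xi^\top\nabla^2_{xx}f\,\xi)^{1/2}(-\zeta^\top\nabla^2_{yy}f\,\zeta)^{1/2}
\end{equation}
holds at all points and for all $\xi,\zeta$.

For example, let $f(x,y)=\sum_i\phi_i(A_ix,B_iy)$. Suppose that each $\phi_i$ is smooth and $\sigma_i$-strongly convex-concave, with a mixed Hessian block of spectral norm at most $\kappa\sigma_i$. Then \eqref{coupling} holds by the Cauchy--Schwarz inequality, however singular the matrices $A_i$ and $B_i$ are. Such an $f$ need not be strongly convex or strongly concave, and its coupling constant may be of order $L$. For $\kappa=1$, the next result improves the rate from $1/N$ to $N^{-3/2}$.

\subsection{Iteration complexity results}
\begin{proposition}\label{propsad}
Let Assumption \ref{ass2} hold, and let $\omega$ be $\mu$-strongly convex. In both cases of Proposition \ref{propmain},
\begin{equation}\label{bound1}
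f(\hat x,y)-f(x,\hat y)\le\frac{CL}{\mu N^{2-2\theta/\pi}}\,D_\omega^{u_0^*}(z,u_0)\quad\textrm{for all }z=[x;y],
\end{equation}
and for every ball $\mathcal B$ centered at $\bar z$ and containing $\hat z$,
\begin{equation}\label{bound2}
|f(\hat x,\hat y)-f(\bar x,\bar y)|\le\frac{CL}{\mu N^{2-2\theta/\pi}}\,\max_{z\in\mathcal B}D_\omega^{u_0^*}(z,u_0).
\end{equation}
In case (i), one may take for $\mathcal B$ the ball $\cD$ of \eqref{ball}.
\end{proposition}

In case (ii), we bound the radius of $\mathcal B$ in advance only if a number $\Delta\ge D_\omega^{u_0^*}(\bar z,u_0)$ is available. One then adds the condition $\mu\|\hat z-u_0\|^2\le16\Delta$ to the acceptance test. By \eqref{ball} and $\sqrt6+\sqrt2<4$, every run whose angle is at least $\theta(F)$ is still accepted, so the proofs are unchanged. The gap bound \eqref{bound1} needs no such number.

We finally show that the exponent is sharp. A \emph{span method} starts at the origin and keeps each query, as well as its output, in the linear span of the values of $F$ seen so far. With $\omega=\frac12\|\cdot\|_2^2$ and $u_0=0$, the methods of Section \ref{se3} and both methods of \cite{Zhang} are span methods.
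\begin{proposition}\label{proplow}
Let the norm be Euclidean. Fix $\theta\in[0,\pi/2]$, $L,R>0$, and $N\ge1$, and put
$$\epsilon_N:=\frac{LR^2}{44\,(2N+1)^{2-2\theta/\pi}}.$$
\begin{itemize}
\item[(a)] There is a quadratic $f$ satisfying Assumption \ref{ass2}, with $\theta(F)\le\theta$ and $\|\bar z\|\le R$, on which every span method with $N$ evaluations has $|f(\hat x,\hat y)-f(\bar x,\bar y)|\ge\epsilon_N$.
\item[(b)] For every deterministic method with $N$ operator evaluations in $\RR^{3N+2}$, there is an affine monotone $L$-Lipschitz operator $F$, with $\theta(F)\le\theta$ and a zero of norm at most $R$, on which the output satisfies $\max_{\|u\|\le R}\langle F(u),\hat z-u\rangle\ge\epsilon_N$.
\end{itemize}
\end{proposition}

Thus, in high dimension, the optimal deterministic rate for operators of angle at most $\theta$ is $LR^2N^{-2+2\theta/\pi}$, up to absolute constants. The operator in (b) is affine, so Lemma \ref{lemcyc} shows that the optimal rate for $n$-cyclically monotone operators is $LR^2N^{-2+2/n}$.

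\section{Conclusion}\label{se6}
With a memory whose coefficients depend only on the horizon and an angle, the Bregman extragradient method converges at the rate $\cO(k^{-2+2\theta/\pi})$, which runs from the extragradient rate to Nesterov's rate \cite{Nes}. The method stores all past points and operator values, and it would be useful to compress this memory. Our absolute constant is large and has not been optimized, although the method itself does not use it. Proposition \ref{proplow} also leaves one question open for $0<\theta<\pi/2$: whether methods that treat the blocks $x$ and $y$ separately, and so leave the linear span, can achieve a better exponent on nonlinear saddle point problems.

\section*{Appendix: The missing proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $(G_i,K_i,Y_i,X_i)$ be independent copies of $(G,K,Y,X)$, and let $\Gamma_n:=G_1+\dots+G_n$. Conditionally on the $G_i$, the sum $\sum_{i\le n}G_iK_i$ has the law of $\Gamma_nK$.

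\bigskip
\noindent{\bf The proof of Lemma \ref{lemtail}}:
The probability $\PP(X=-1)=\EE(1-|Y+1|)^+$ is positive and continuous in $\theta\in[0,\pi/2]$, so it is bounded below. Next, $|S_l|\le|\sum_{i\le l}G_iK_i|+\Gamma_n+n$ for $l\le n$. L\'evy's inequality for sums of independent symmetric variables and the bound $\PP(|K|\ge t)\le2/(\pi t)$ give
$$\PP\Big(\max_{l\le n}\Big|\sum_{i\le l}G_iK_i\Big|\ge\frac t2\Big)\le2\,\PP\Big(\Gamma_n|K|\ge\frac t2\Big)\le\frac{8n}{\pi t}.$$
Markov's inequality gives $\PP(\Gamma_n+n\ge t/2)\le4n/t$. Adding the two bounds finishes the proof.

\bigskip
\noindent{\bf The proof of Lemma \ref{lemsurv}}:
Put $M_n:=\max_{0\le l\le n}(-S_l)$, so that $h(x)=\PP(M_T<x)$. This function is nondecreasing and vanishes for $x\le0$, which gives \eqref{h1} for $x\le0$.

Let $x\ge1$. On the event $x\le M_T<x+z$, the walk enters $(-\infty,-x]$ by time $T$, and from its first entrance until time $T$ it descends by less than $z$. By the strong Markov property and the lack of memory of $T$, this event has probability at most $h(z)$. This proves \eqref{h1}. Conditioning on the first step gives $h(x)=\varepsilon+(1-\varepsilon)\EE h(x+X)$, which implies \eqref{h2}.

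For \eqref{h3}, we use Spitzer's identity \cite{Spi}. It states that for any random walk, $\lambda\ge0$, and $0<\gamma<1$,
$$\sum_{n\ge0}\gamma^n\,\EE e^{-\lambda M_n}=\exp\Big(\sum_{n\ge1}\frac{\gamma^n}n\,\EE e^{-\lambda S_n^-}\Big).$$
With $\gamma=1-\varepsilon$ and $\lambda=1/x$, we obtain
\begin{equation}\label{spitzer}
h(x)\le e\,\EE e^{-M_T/x}=\exp\Big(1-\sum_{n\ge1}\frac{\gamma^n}n\big(1-\EE e^{-S_n^-/x}\big)\Big).
\end{equation}

Let $B:=K\sin\theta-\cos\theta$. If $\theta>0$, then $\PP(B>0)=\theta/\pi$. Moreover, $B$ has the density $\sin\theta/(\pi(1+2t\cos\theta+t^2))$, which is at most $4/\pi$ for $|t|\le1/2$. Hence
$$\PP(B>-t)\le\theta/\pi+2t\quad\textrm{for all }t\ge0,$$
and this is also true for $\theta=0$. The sum $Y_1+\dots+Y_n$ has the law of $\Gamma_nB$ with independent factors. It differs from $S_n$ by a centered variable of variance at most $n/4$. Since $\EE\Gamma_n^{-1}=1/(n-1)$, we get, for $n\ge2$ and $b>0$,
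$$\EE e^{-S_n^-/x}\le e^{-b/x}+\PP(S_n>-b)\le\frac xb+\frac n{4b^2}+\PP(\Gamma_nB>-2b)\le\frac xb+\frac n{4b^2}+\frac\theta\pi+\frac{4b}{n-1}.$$
For $n>x$, the choice $b=n^{2/3}x^{1/3}$ yields $1-\EE e^{-S_n^-/x}\ge\rho-10(x/n)^{1/3}$. Dropping the nonnegative terms with $n\le x$, we see that the series in \eqref{spitzer} is at least
$$\rho\sum_{n>x}\frac{\gamma^n}n-10x^{1/3}\sum_{n>x}n^{-4/3}\ge\rho\Big(\log\frac1\varepsilon-1-\log x\Big)-30 .$$
Therefore $h(x)\le C_1(\varepsilon x)^\rho$ with $C_1=e^{32}$. The other bound in \eqref{h3} follows from $h\le1$ and $\rho\ge1/2$.

\bigskip
\noindent{\bf The proof of Proposition \ref{propreg}}:
Write $D_j(u):=D_\omega^{u_j^*}(u,u_j)$ and $\bar u_j^*:=u_{j-1}^*-\eta\alpha_jF_j(u_{j-1})$. Two applications of \eqref{three} give
\begin{align*}
\eta\alpha_j\langle F_j(\bar u_j),u_j-u\rangle&=D_{j-1}(u)-D_j(u)-D_{j-1}(u_j),\\
\eta\alpha_j\langle F_j(u_{j-1}),\bar u_j-u_j\rangle&=D_{j-1}(u_j)-D_\omega^{\bar u_j^*}(u_j,\bar u_j)-D_{j-1}(\bar u_j).
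\end{align*}
The operator $F_j$ is $\tau_jL$-Lipschitz and $\eta\alpha_j\tau_jL\le\mu/2$. Hence
$$\eta\alpha_j\langle F_j(\bar u_j)-F_j(u_{j-1}),\bar u_j-u_j\rangle\le\frac\mu4\|\bar u_j-u_{j-1}\|^2+\frac\mu4\|\bar u_j-u_j\|^2 .$$
Adding the three relations and using Lemma \ref{lemB}, we obtain
\begin{equation}\label{onestep}
\eta\alpha_j\langle F_j(\bar u_j),\bar u_j-u\rangle\le D_{j-1}(u)-D_j(u)-\frac\mu4\|\bar u_j-u_j\|^2 .
\end{equation}
Now apply \eqref{factor} with $g_i=F(z_i)$ and $v_l=z_l-u$. Since $v_j-\sum_{l<j}p_{jl}v_l=\tau_j(\bar u_j-u)$, it reads
$$\sum_{i=1}^ka_i\langle F(z_i),z_i-u\rangle+Q(z_1,\dots,z_k)=\sum_{j=1}^k\alpha_j\langle F_j(\bar u_j),\bar u_j-u\rangle .$$
Summing \eqref{onestep} over $j$ proves \eqref{reg}.

For the second claim, fix $t\le k$. Define $\tilde z_j:=z_j$ for $j\le t$, and $\tilde z_j:=\sum_{l<j}p_{jl}\tilde z_l+\tau_j\bar z$ for $j>t$. In \eqref{factor} with $g_i=F(\tilde z_i)$ and $v_l=\tilde z_l-\bar z$, the terms with $j>t$ on the right vanish. By monotonicity and $Q\ge0$,
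$$\sum_{j=1}^t\alpha_j\langle F_j(\bar u_j),\bar u_j-\bar z\rangle=\sum_{i=1}^ka_i\langle F(\tilde z_i),\tilde z_i-\bar z\rangle+Q(\tilde z_1,\dots,\tilde z_k)\ge0 .$$
Summing \eqref{onestep} up to $t$ then gives $\frac\mu2\|u_t-\bar z\|^2+\frac\mu4\|\bar u_t-u_t\|^2\le D_0(\bar z)$. By the Cauchy--Schwarz inequality, $\mu\|\bar u_t-\bar z\|^2\le6D_0(\bar z)$. The points $z_j$ and $\hat z$ are convex combinations of the $\bar u_t$, so they lie in $\cD$.

\bigskip
\noindent{\bf The proof of Proposition \ref{propQ}}:
Mollification preserves monotonicity, Lipschitz continuity, and \eqref{sector}, and \eqref{cyc} passes to pointwise limits of $F$. We may therefore assume that $F$ is smooth when proving \eqref{cyc}.

\emph{Step 1: closed curves.} Let $w(t)=\sum_\xi w_\xi e^{\ii\xi t}$ be an $\RR^d$-valued trigonometric polynomial of period $n$. Its harmonic extension to $r\ge0$ is $U(t,r):=\sum_\xi w_\xi e^{\ii\xi t-|\xi|r}$. Let $\cM$ be the Fourier multiplier with symbol $|\xi|\sin\theta+\ii\xi\cos\theta$, and set
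$$\Phi(r):=\int_0^n\big\langle F(U),\ -U_r\sin\theta+U_t\cos\theta\big\rangle\,dt .$$
Then $\Phi(0)=\int_0^n\langle F(w),\cM w\rangle\,dt$, and $\Phi(r)\to0$ as $r\to\infty$. We differentiate $\Phi$, substitute $U_{rr}=-U_{tt}$, and integrate by parts in $t$. With $J$ the Jacobian of $F$ at $U(t,r)$, this gives
$$-\Phi'(r)=\int_0^n\Big[\sin\theta\,\big(\langle JU_r,U_r\rangle+\langle JU_t,U_t\rangle\big)-\cos\theta\,\big(\langle JU_r,U_t\rangle-\langle JU_t,U_r\rangle\big)\Big]dt .$$
The integrand is nonnegative by \eqref{sector}. Hence $\int_0^n\langle F(w),\cM w\rangle\,dt\ge0$.

\emph{Step 2: sequences.} Let $v$ be a trigonometric polynomial of period $n$, and put $w(t):=\EE v(t+Y)$. Since
$$\EE e^{\ii\xi Y}=\EE e^{-G(|\xi|\sin\theta+\ii\xi\cos\theta)}=\frac1{1+|\xi|\sin\theta+\ii\xi\cos\theta},$$
we have $v-w=\cM w$. Monotonicity and Step 1 give
$$\int_0^n\langle F(v),v-w\rangle\,dt\ge\int_0^n\langle F(w),v-w\rangle\,dt\ge0 .$$
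The leftmost integral is a continuous function of $v\in L^2(\RR/n\ZZ)$, because $F$ is Lipschitz and $v\mapsto w$ is a contraction. It is therefore nonnegative for the step function $v(t)=v_{\lfloor t\rfloor}$ too. For that function, $\int_i^{i+1}w(t)\,dt=\EE v_{i+X}$. This proves \eqref{cyc}.

\emph{Step 3: flows.} Fix $v_1,\dots,v_k$ and $s<k$, and consider the cycle of Section \ref{secauchy}. At a marked site $m$, put $w_m:=v_{s+m^+}$. At an unmarked site $m$, let $w_m$ be the expected value of $w$ at the first marked site visited from $m$. Then $\EE w_{m+X}=w_m$ for unmarked $m$, and $\EE w_{m+X}=\sum_{m'}P^s(m,m')w_{m'}$ for marked $m$. Thus \eqref{cyc} with $n=3s$ becomes
$$\sum_{b,b'=0}^{n_s}q^s_{bb'}\langle F(v_{s+b}),v_{s+b}-v_{s+b'}\rangle\ge0 .$$
Multiplying by $a_s$ and summing over $s$ gives $Q(v_1,\dots,v_k)\ge0$.

\bigskip
\noindent{\bf The proof of Proposition \ref{proppiv}}:
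The cycle with index $s$ contributes to the flows out of $i$ only in two cases. Either $s=i$, and $i$ corresponds to the label $0$, or $i/2\le s<i$, and $i$ corresponds to the label $i-s\in[1,n_s]$. Put $W_i:=\sum_{i/2\le s<i}a_s$. For $i\ge2$, this sum has $\lfloor i/2\rfloor\ge i/3$ terms, each between $a_i/2$ and $a_i$. Hence
\begin{equation}\label{W}
i^{2\rho}/6=ia_i/6\le W_i\le i^{2\rho}\qquad(i\ge2).
\end{equation}

\emph{Step 1: flows out of the label $0$.} We claim that
\begin{equation}\label{kac}
\sum_{b\ge1}q^s_{0b}\sqrt b\le112\sqrt s .
\end{equation}
Start one walk from each site of $I:=\{-s+1,\dots,0\}$, and stop it when it returns to $I$. The expected total number of visits to a given site $m\in\{1,\dots,2s\}$ is one. Indeed, by reversing paths, it equals the probability that the walk with steps $-X$ started at $m$ ever reaches $I$. If each visit to $m$ earns the reward $m^{-1/2}$, then the expected total reward is at most $2\sqrt{2s}$.

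For $1\le b\le n_s$, the expected number of these walks whose next marked site is $b$ equals $q^s_{0b}$. By Lemma \ref{lemtail}, with probability at least $1/2$ such a walk then stays in $\{1,\dots,2b-1\}$ for $\lfloor b/14\rfloor$ further steps. Its expected reward is thus at least $\frac12\cdot\frac b{14}\cdot(2b)^{-1/2}$. Comparing the two estimates gives \eqref{kac}.

\emph{Step 2: flows out of a positive label.} Start the walk at $m\in\{1,\dots,n_s\}$. Let $X$ be its first step and $b$ the label of the next marked site it visits. Then
\begin{equation}\label{dom}
b\le m+X+Z_m,\qquad Z_m:=2|X|\,\mathbf 1_{\{|X|\ge m\}} .
\end{equation}
To see this, we distinguish four cases.
\begin{itemize}
\item If $1\le m+X\le n_s$, then $b=m+X$.
\item If $m+X>n_s$, then $b\le n_s<m+X$.
\item If $-s<m+X\le0$, then $b=0$ and the right side of \eqref{dom} is $m+|X|$.
\item If $m+X\le-s$, then the right side is $m+|X|>s\ge b$.
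\end{itemize}
Moreover, $\PP(|X|\ge t)\le7/t$ implies
\begin{equation}\label{Z}
\EE\sqrt{Z_m}\le\sqrt2\Big(\frac7{\sqrt m}+\int_m^\infty\frac7{2t^{3/2}}\,dt\Big)\le\frac{20}{\sqrt m}.
\end{equation}

\emph{Step 3: a formula for $\alpha_j$.} Fix $j$. Define numbers $v_i:=1$ for $i\le j$ and $v_i:=\sum_{l<i}p_{il}v_l$ for $i>j$. Comparing the coefficients of $g_i$ in \eqref{factor} shows that $(Hv)_j=\alpha_j$ and that $(Hv)_i=0$ for $i>j$. The numbers $e_i:=1-v_i$ lie in $[0,1]$, vanish for $i\le j$, and therefore satisfy
\begin{equation}\label{esc}
\alpha_j=a_j+\sum_lq_{jl}e_l,\qquad\sum_lq_{il}(e_l-e_i)=-a_i(1-e_i)\quad(i>j).
\end{equation}
In particular, \eqref{kac} gives $\alpha_j\tau_j\le\alpha_j\le a_j+W_j+112a_j\sqrt j\le114j^2$. Put $C_2:=850C_1$. The last estimate settles all $j\le16C_2^2$. From now on let $j>16C_2^2$, and let $h$ be the function of Lemma \ref{lemsurv} with $\varepsilon:=16C_2^2/j$.

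\emph{Step 4: comparison with $h$.} Let $j\le i\le k$ and $x:=i-j$. By \eqref{dom}, \eqref{h1}, and the monotonicity of $h$,
$$\sum_lq_{il}\big(h(l-j)-h(x)\big)\le W_i\big(\EE h(x+X)-h(x)\big)+\sum_{i/2\le s<i}a_s\,\EE h(Z_{i-s})+a_i\sum_{b\ge1}q^i_{0b}h(b),$$
where the last sum is absent if $i=k$. By \eqref{h3}, \eqref{Z}, \eqref{kac}, and \eqref{W}, the last two terms add up to at most
$$C_1\sqrt\varepsilon\,a_i\big(20\sqrt{2i}+112\sqrt i\big)\le C_2W_i\sqrt{\varepsilon/j}=W_i\,\varepsilon/4 .$$
Hence
\begin{equation}\label{drift}
\sum_lq_{il}\big(h(l-j)-h(x)\big)\le W_i\big(\EE h(x+X)-h(x)+\varepsilon/4\big).
\end{equation}

We claim that $e_l\le2h(l-j)$ for all $l$. Otherwise $e_l-2h(l-j)$ has a positive maximum at some $l=i>j$, and there $h(i-j)<1/2$. By \eqref{W}, \eqref{esc}, maximality, \eqref{drift}, and \eqref{h2},
$$-\frac{6W_i}j\le-a_i\le\sum_lq_{il}(e_l-e_i)\le2\sum_lq_{il}\big(h(l-j)-h(i-j)\big)\le-\frac{\varepsilon W_i}2 .$$
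This contradicts $\varepsilon j=16C_2^2>12$, and the claim follows.

\emph{Step 5: conclusion.} By \eqref{h2} and \eqref{h3}, $\EE h(X)\le\EE h(1+X)\le h(1)\le C_1\varepsilon^\rho$. Using \eqref{esc}, the claim, and \eqref{drift} with $i=j$, we obtain
$$\alpha_j\le a_j+2W_j\big(C_1\varepsilon^\rho+\varepsilon/4\big)\le C_3\,j^\rho .$$
On the other hand, a step $X=-1$ lowers a positive label by one. Since $H^{(j)}$ has positive row sums and elimination does not increase off-diagonal entries,
$$\beta_j\ge-H^{(j)}_{j,j-1}\ge q_{j,j-1}\ge c_0W_j\ge c_0\,j^{2\rho}/6 .$$
Therefore $\alpha_j\tau_j=\alpha_j^2/\beta_j\le6C_3^2/c_0$.

\bigskip
\noindent{\bf The proof of Proposition \ref{propmain}}:
The first inequality in \eqref{main} is monotonicity. Consider any accepted run of BEGM$(k,\theta')$, and let $\rho':=1-\theta'/\pi$. We have $A\ge k^{2\rho'}/2$, and $\eta\ge\mu/(2C_0L)$ by Proposition \ref{proppiv}. Thus \eqref{reg} gives
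\begin{equation}\label{acc}
\frac1A\sum_ia_i\langle F(z_i),z_i-u\rangle\le\frac{4C_0L}{\mu k^{2\rho'}}\,D_\omega^{u_0^*}(u,u_0).
\end{equation}
By Proposition \ref{propQ}, every run with $\theta'\ge\theta(F)$ is accepted. This proves case (i).

In case (ii), every run of stage $t$ has $k^{2\rho'}=4^t$. The stage ends at the latest with $i=\lceil t/\rho\rceil\le2t$, because that run has $\theta'\ge\theta(F)$. It therefore uses at most $8\cdot2^{t/\rho}$ evaluations, and the first $t$ stages use at most $16\cdot2^{t/\rho}$. The first stage uses at most $12$. If $t$ is the last stage completed within $N$ evaluations, then $N<16\cdot2^{(t+1)/\rho}$, so $4^t>N^{2\rho}/1024$. Inserting this into \eqref{acc} proves case (ii).

\bigskip
\noindent{\bf The proof of Proposition \ref{propsad}}:
The bound \eqref{bound1} follows from \eqref{gap} and \eqref{main}. Since $f(\bar x,\hat y)\le f(\bar x,\bar y)\le f(\hat x,\bar y)$,
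$$|f(\hat x,\hat y)-f(\bar x,\bar y)|\le\max\big\{f(\hat x,\hat y)-f(\bar x,\hat y),\ f(\hat x,\bar y)-f(\hat x,\hat y)\big\}.$$
The two entries are the left side of \eqref{bound1} at $z=[\bar x;\hat y]$ and at $z=[\hat x;\bar y]$. Both points lie in $\mathcal B$, which gives \eqref{bound2}. In case (i), Propositions \ref{propreg} and \ref{propQ} show that $\hat z\in\cD$.

\bigskip
\noindent{\bf The proof of Proposition \ref{proplow}}:
Let $n:=2N+1$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\RR^n$. Write
$$(1-t)^{2\rho}=\sum_m\gamma_mt^m,\qquad(1-t)^{-2\rho}=\sum_mb_mt^m,$$
where coefficients with negative index are zero. The numbers $b_m=\prod_{i=1}^m(1+(2\rho-1)/i)$ are nondecreasing for $m\ge0$, and $b_n\le e\,n^{2\rho-1}$. Define
$$J_{il}:=-\gamma_{l-i+1}\quad(1\le i,l\le n),\qquad F^0(z):=Jz-\mathbf e_1 .$$
Up to sign, $J$ is the shifted Gr\"unwald matrix of a fractional derivative \cite{MT}. For $\theta=0$, it is the tridiagonal matrix of the classical lower bound for minimization.

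The Toeplitz matrix $J$ has the symbol
$$g(\xi)=-e^{\ii\xi}(1-e^{-\ii\xi})^{2\rho}=\big(2\sin(\xi/2)\big)^{2\rho}\,e^{-\ii(1-\rho)(\pi-\xi)},\qquad0<\xi<2\pi .$$
Thus $\sum_{i,l}J_{il}v_l\bar v_i=\frac1{2\pi}\int_0^{2\pi}g(\xi)\,|\sum_lv_le^{\ii l\xi}|^2\,d\xi$ for complex vectors $v$. Since $|\arg g|\le\theta$ and $|g|\le4$, the operator $F^0$ is monotone and $4$-Lipschitz, with angle at most $\theta$.

For $1\le m\le n$, define $w^m\in\RR^n$ by $w^m_l:=b_{m-l}/b_m$. Then $\|w^m\|^2\le n$. Because the two power series are reciprocal,
\begin{equation}\label{sol}
F^0(w^m)=-\mathbf e_{m+1}/b_m\quad(m<n),\qquad F^0(w^n)=0 .
\end{equation}
Finally, let $E_t:=\mathrm{span}\{\mathbf e_1,\dots,\mathbf e_t\}$. Since $J_{il}=0$ for $i>l+1$, we have $F^0(E_{t-1})\subset E_t$.

(a) Let $P$ be the matrix that reverses the order of the coordinates. The matrix $PJ$, with entries $-\gamma_{i+l-n}$, is symmetric. Hence $f^0(z):=\frac12\langle Jz,Pz\rangle-z_n$ satisfies $F^0=P\nabla f^0$. Let $x$ and $y$ be orthonormal coordinates in the eigenspaces of $P$ for the eigenvalues $1$ and $-1$. Then $F^0=[\nabla_xf^0;-\nabla_yf^0]$, and $f^0$ is convex-concave because $F^0$ is monotone. By \eqref{sol}, $w^n$ is a saddle point and $f^0(w^n)=-1/(2b_n)$.

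The output $\hat z$ of a span method lies in $E_N$. So $J\hat z\in E_{N+1}$, while $P\hat z$ is orthogonal to $E_{N+1}$. Therefore $f^0(\hat z)=0$, and the error in the function value is $1/(2b_n)$.

(b) Let $u^0:=(w^N+w^n)/2$. By \eqref{sol}, $F^0(u^0)=-\mathbf e_{N+1}/(2b_N)$, and $u^0_{N+1}=b_N/(2b_n)$. Hence
\begin{equation}\label{lowgap}
\langle F^0(u^0),z-u^0\rangle=\frac1{4b_n}\quad\textrm{for all }z\in E_N .
\end{equation}
We now use the resisting oracle argument of \cite{Nem92}. Consider the operator $z\mapsto OF^0(O^\top z)$ on $\RR^{3N+2}$, where the orthonormal columns $o_1,\dots,o_n$ of $O$ are chosen while the method runs. After the $t$-th query is made, choose $o_t$ orthogonal to the earlier columns and to all queries so far. After the output $\hat z$ is produced, choose the remaining columns orthogonal to the earlier columns, to all queries, and to $\hat z$. The dimension $n+N+1=3N+2$ allows this.

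The matrix $O^\top$ maps the $t$-th query into $E_{t-1}$. The $t$-th answer therefore depends only on $o_1,\dots,o_t$, and the construction is consistent. The resulting operator is monotone and $4$-Lipschitz, has angle at most $\theta$, and vanishes at $Ow^n$. Since $O^\top\hat z\in E_N$, \eqref{lowgap} shows that the gap at $u=Ou^0$ is $1/(4b_n)$.

In both parts, we finally replace the operator $F$ by $z\mapsto\frac{L\nu}4F(z/\nu)$ with $\nu:=R/\sqrt n$. The new operator is $L$-Lipschitz and has the same angle, and the zero and the point $u$ now have norm at most $R$. Function values and gaps are multiplied by $LR^2/(4n)$. Both errors are thus at least $LR^2/(16nb_n)\ge LR^2/(16e\,n^{2\rho})\ge\epsilon_N$.

\begin{thebibliography}{99}
\small
\bibitem{Asp} E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, in \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, AMS, 1970.
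\bibitem{Azi} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, Accelerating smooth games by manipulating spectral shapes, AISTATS, 2020.
\bibitem{BB} H. Br\'ezis and F. E. Browder, Nonlinear integral equations and systems of Hammerstein type, \emph{Adv. Math.} 18 (1975), 115--147.
\bibitem{CST} M. B. Cohen, A. Sidford, and K. Tian, Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, arXiv:2011.06572, 2020.
\bibitem{Kac} M. Kac, On the notion of recurrence in discrete stochastic processes, \emph{Bull. Amer. Math. Soc.} 53 (1947), 1002--1010.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, \emph{Ekonomika i Mat. Metody} 12 (1976), 747--756.
\bibitem{LRY} J. Lee, E. K. Ryu, and C. Yun, Nesterov acceleration with operator decomposition, arXiv:2604.11105, 2026.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016), 57--95.
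\bibitem{Log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.
\bibitem{MT} M. M. Meerschaert and C. Tadjeran, Finite difference approximations for fractional advection-dispersion flow equations, \emph{J. Comput. Appl. Math.} 172 (2004), 65--77.
\bibitem{MOP} A. Mokhtari, A. Ozdaglar, and S. Pattathil, Convergence rate of $\cO(1/k)$ for optimistic gradient and extragradient methods in smooth convex-concave saddle point problems, \emph{SIAM J. Optim.} 30 (2020), 3230--3251.
\bibitem{Nem92} A. Nemirovski, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992), 153--175.
\bibitem{Nem04} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, \emph{SIAM J. Optim.} 15 (2004), 229--251.
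\bibitem{Nes} Y. Nesterov, A method for solving the convex programming problem with convergence rate $O(1/k^2)$, \emph{Dokl. Akad. Nauk SSSR} 269 (1983), 543--547.
\bibitem{Nev} O. Nevanlinna, \emph{Convergence of Iterations for Linear Equations}, Birkh\"auser, 1993.
\bibitem{NC} Optimal oracle complexity of saddle-point problems with nonlinear coupling, preprint, arXiv:2612.50851.
\bibitem{OX} Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, \emph{Math. Program.} 185 (2021), 1--35.
\bibitem{Spi} F. Spitzer, A combinatorial lemma and its application to probability theory, \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.
\bibitem{WA} J.-K. Wang and J. Abernethy, Acceleration through optimistic no-regret dynamics, NeurIPS, 2018.
\bibitem{WL} Y. Wang and J. Li, Improved algorithms for convex-concave minimax optimization, NeurIPS, 2020; arXiv:2006.06359.
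\bibitem{ZF} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968), 89--108.
\bibitem{Zhang} H. Zhang, Extragradient and extrapolation methods with generalized Bregman distances for saddle point problems, arXiv:2101.09916, 2021.
\end{thebibliography}

\end{document}
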